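# A Cancellation Proof of the Error Bounds for Undiscounted Iterative Adaptive Dynamic Programming

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the error bounds of Li, Liu, Wang, and Li for approximate iteration of the state-action value function in undiscounted deterministic optimal control. The optimal cost of the next state is assumed to be at most a fixed multiple of the utility, the initial function is bounded by multiples of the optimal one, and the relative error of each update is bounded on a domain closed under the dynamics. First, the Bellman equation is subtracted from the update. The utility cancels, and one chain of inequalities gives the lower and upper estimates together. Then, the published bounds, with their original constants, are obtained as iterates of a scalar affine map. Finally, examples show that the constants are attained and that the asymptotic bound must be read in terms of lower and upper limits.**

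## I. Introduction

Value iteration is a basic way of solving the Bellman equation [1], and it underlies many algorithms of adaptive dynamic programming (ADP). For discounted problems, the effect of inexact updates is easy to estimate because the Bellman operator is a contraction [2]. For undiscounted problems, another hypothesis has to take the place of discounting.

Lincoln and Rantzer [3] and Rantzer [4] bounded the optimal cost of the next state by a multiple of the stage cost, and derived geometric convergence of value iteration. Liu and Wei [5] studied multiplicative approximation errors. Li et al. [6] obtained explicit bounds for the state-action value function at every iteration, and Liu et al. [7] developed related bounds for other ADP algorithms. Heydari [8] used a different error model and compared the approximate iteration with two exact iterations having perturbed costs. Granzotto et al. [9] analyzed exact value iteration with stopping criteria under stabilizability and detectability assumptions.

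The main result of [6] is its Theorem 2. The simplest earlier proof known to us is the multiplier argument of [3], [4], which [6] follows. At each step, it adds a multiple of the standing assumption to the update, and chooses the multiplier so that two coefficients become equal and the Bellman equation can be applied. In [6], these coefficients are growing partial sums, and the two sides of the bound are treated separately.

In this paper, we estimate the difference between the update and the optimal function. The utility cancels in this difference, so there is no multiplier to find and there are no coefficients to match. Both sides follow from the single chain (8) below, and the partial sums appear only when the final answer is written out.

The theorem and its assumption belong to the works above. Subtracting two Bellman equations and measuring errors against a weight function are standard in contractive dynamic programming [2], [10]. Bounding a monotone operator along a segment ending at its fixed point is also familiar from the theory of concave operators [11]. Our contribution is the shorter derivation, which uses no theorem from these works.

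Section II fixes the problem and the assumptions. Section III proves the bounds and discusses the control policy. Section IV contains three examples, and Section V concludes the paper.

## II. Problem Statement

Consider the system

$$x_{k+1}=f(x_k,u_k),\quad k=0,1,2,\dots \tag{1}$$

with states in $\Omega\subseteq\mathbb R^n$ and controls in nonempty sets $A(x)\subseteq\mathbb R^m$. Let $\mathcal D=\{(x,u):x\in\Omega,\ u\in A(x)\}$, and write $x'=f(x,u)$. We require $x'\in\Omega$ for all $(x,u)\in\mathcal D$. The unconstrained problem is the case $\Omega=\mathbb R^n$, $A(x)=\mathbb R^m$.

For a utility function $U\ge0$, the cost is

$$J=\sum_{k=0}^{\infty}U(x_k,u_k). \tag{2}$$

As in [6], the optimal state value function $V^*$ and the optimal state-action value function $Q^*$ are finite and nonnegative, and they satisfy

$$Q^*(x,u)=U(x,u)+V^*(x'),\qquad V^*(x)=\min_u Q^*(x,u). \tag{3}$$

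Minima are taken over the available controls. Except in Section III-C, they may be read as infima.

Inequalities between state-action value functions are meant on all of $\mathcal D$. The proof in [6] uses the same convention implicitly, since it applies its bounds at successor states for every control. Example 2 shows that inequalities at sampled points alone do not suffice.

*Assumption 1:* There is a constant $0<\lambda<\infty$ such that

$$0\le V^*(x')\le\lambda U(x,u)\quad\text{on }\mathcal D. \tag{4}$$

*Assumption 2:* There are constants $0\le\alpha\le1\le\beta<\infty$ such that the initial function satisfies

$$\alpha Q^*\le Q_0\le\beta Q^*. \tag{5}$$

Throughout the paper, we write

$$\rho=\frac{\lambda}{1+\lambda}=\frac1{1+\lambda^{-1}}\in(0,1).$$

## III. Analysis of the Iterative ADP Algorithm

We begin with the exact update, then allow approximation errors, and end with the control policy.

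### A. Convergence of the Exact Iteration

The exact algorithm is $Q_{i+1}=TQ_i$, where

$$(TQ)(x,u)=U(x,u)+\min_{u'}Q(x',u'). \tag{6}$$

*Lemma 1:* Let Assumption 1 hold. If $aQ^*\le Q\le bQ^*$ with $0\le a\le1\le b$, then

$$[1+\rho(a-1)]Q^*\le TQ\le[1+\rho(b-1)]Q^*. \tag{7}$$

*Proof:* Fix $(x,u)$ and put $v=V^*(x')$. By (3), condition (4) reads $v\le\lambda(Q^*-v)$, that is, $v\le\rho Q^*$. The utility cancels in $TQ-Q^*=\min_{u'}Q(x',u')-v$, and this minimum lies between $av$ and $bv$. Hence

$$\rho(a-1)Q^*\le(a-1)v\le TQ-Q^*\le(b-1)v\le\rho(b-1)Q^*. \tag{8}$$

■

*Theorem 1:* Under Assumptions 1 and 2, the exact iteration satisfies

$$[1-\rho^i(1-\alpha)]Q^*\le Q_i\le[1+\rho^i(\beta-1)]Q^*,\quad\forall i\ge0. \tag{9}$$

*Proof:* Each application of Lemma 1 multiplies $1-a$ and $b-1$ by $\rho$. ■

### B. Error Bounds for the Approximate Iteration

Let $\hat Q_0=Q_0$, and suppose that the approximate iterates satisfy

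$$\underline\epsilon\,T\hat Q_i\le\hat Q_{i+1}\le\bar\epsilon\,T\hat Q_i,\quad\forall i\ge0, \tag{10}$$

where $0<\underline\epsilon\le1\le\bar\epsilon<\infty$. The following is the main theorem of [6].

*Theorem 2:* Let Assumptions 1 and 2 and condition (10) hold. Then, for all $i\ge0$,

$$
\begin{aligned}
&\underline\epsilon\left[1-\sum_{j=1}^{i}\frac{\underline\epsilon^{\,j-1}(1-\underline\epsilon)}{(1+\lambda^{-1})^j}-\frac{\underline\epsilon^{\,i}(1-\alpha)}{(1+\lambda^{-1})^{i+1}}\right]Q^*\le\hat Q_{i+1}\\
&\qquad\le\bar\epsilon\left[1+\sum_{j=1}^{i}\frac{\bar\epsilon^{\,j-1}(\bar\epsilon-1)}{(1+\lambda^{-1})^j}+\frac{\bar\epsilon^{\,i}(\beta-1)}{(1+\lambda^{-1})^{i+1}}\right]Q^*.
\end{aligned}\tag{11}
$$

If also $\bar\epsilon<1+\lambda^{-1}$, then

$$\frac{\underline\epsilon}{1+\lambda-\underline\epsilon\lambda}Q^*\le\liminf_{i\to\infty}\hat Q_i\le\limsup_{i\to\infty}\hat Q_i\le\frac{\bar\epsilon}{1+\lambda-\bar\epsilon\lambda}Q^*. \tag{12}$$

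In that case, $\hat Q_i$ approaches the interval between the outer terms of (12) at a geometric rate. The approach is uniform on $\mathcal D$ relative to $Q^*$, and hence uniform on every set where $Q^*$ is bounded.

*Proof:* Let $\phi_\epsilon(t)=\epsilon[1+\rho(t-1)]$. By (7) and (10), one update replaces the bounds $a$ and $b$ by $\phi_{\underline\epsilon}(a)\in[0,1]$ and $\phi_{\bar\epsilon}(b)\ge1$, so Lemma 1 applies again. Starting from (5), and denoting $i$-fold composition by $\phi^i$, we obtain

$$\phi_{\underline\epsilon}^{\,i}(\alpha)\,Q^*\le\hat Q_i\le\phi_{\bar\epsilon}^{\,i}(\beta)\,Q^*. \tag{13}$$

It remains to write out these coefficients. Since $\phi_\epsilon(t)-1=(\epsilon-1)+\epsilon\rho(t-1)$, we have

$$\phi_\epsilon^{i+1}(t)=\epsilon+(\epsilon-1)\sum_{j=1}^{i}(\epsilon\rho)^j+(\epsilon\rho)^{i+1}(t-1). \tag{14}$$

Factoring out $\epsilon$ turns (13) into (11).

If $\epsilon<1+\lambda^{-1}$, the affine map $\phi_\epsilon$ has slope $\epsilon\rho<1$ and fixed point $p_\epsilon=\epsilon/(1+\lambda-\epsilon\lambda)$. Thus $\phi_\epsilon^i(t)=p_\epsilon+(\epsilon\rho)^i(t-p_\epsilon)$. Substituting this in (13) gives (12), together with the rate and the uniformity. ■

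*Remark 1:* In [6], (12) is written with $\lim\hat Q_i$ and is described as convergence to a neighborhood of $Q^*$. That limit need not exist, as Example 2 shows. Our formulation bounds every limit point, and it coincides with the printed one whenever the limit exists.

*Remark 2:* If $V^*$ is bounded on $\Omega$, the approach is uniform on all of $\mathcal D$, even for unbounded controls. Indeed, put $b=\phi_{\bar\epsilon}^{\,i}(\beta)$ and $p=p_{\bar\epsilon}\ge1$. By (8),

$$T\hat Q_i-Q^*\le(b-1)v\le\rho(p-1)Q^*+|b-p|v.$$

Therefore $\hat Q_{i+1}\le pQ^*+\bar\epsilon|b-p|\sup_\Omega V^*$, and the last term tends to zero. With $a=\phi_{\underline\epsilon}^{\,i}(\alpha)$ and $q=p_{\underline\epsilon}\le1$, the left half of (8) gives $\hat Q_{i+1}\ge qQ^*-\underline\epsilon|a-q|\sup_\Omega V^*$. This covers compact $\Omega$ with continuous $U$ and $0\in A(x)$, since then $V^*(x)\le(1+\lambda)U(x,0)$.

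*Remark 3:* The multiplier argument reaches the lower half of (7) by adding $\theta(v-\lambda U)\le0$ to $U+av$ and solving $1-\theta\lambda=a+\theta$. Our proof reaches the same inequality, as it must, because the constants are sharp. The saving is that (8) needs no such choice and contains both halves. Moreover, taking $Q=0$ and $a=0$ in (7) gives back $v\le\rho Q^*$. Thus Assumption 1 says exactly that $T$ reduces the relative error from $Q^*$ by the factor $\rho$.

### C. Convergence of the Control Policy

Theorem 1 of [6] consists of (9) and the further assertion that the greedy policies of the exact iteration converge uniformly. This assertion is not part of Theorem 2, and it can fail without extra hypotheses (Example 3). We prove it under the following conditions.

*Corollary 1:* Let Assumptions 1 and 2 hold, let $\mu_i(x)$ minimize $Q_i(x,\cdot)$, and let $K\subseteq\Omega$ be compact. Suppose that

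1. $\mathcal D$ is closed, and $Q^*$ and $V^*$ are continuous;
2. $\{(x,u)\in\mathcal D:x\in K,\ U(x,u)\le c\}$ is bounded for every $c$;
3. $Q^*(x,\cdot)$ has a unique minimizer $\mu^*(x)$ for each $x\in K$.

Then $\mu_i\to\mu^*$ uniformly on $K$.

*Proof:* Denote the coefficients in (9) by $a_i$ and $b_i$. Both tend to $1$, and

$$a_iQ^*(x,\mu_i(x))\le\min_uQ_i(x,u)\le b_iV^*(x).$$

Hence $Q^*(x,\mu_i(x))\to V^*(x)$ uniformly on $K$.

Suppose that $\|\mu_{i_k}(x_k)-\mu^*(x_k)\|\ge\delta>0$ for some $x_k\in K$ and $i_k\to\infty$. Both control sequences are bounded, by condition 2 and $U\le Q^*$. Along a subsequence, $x_k$ converges to some $x\in K$, and the two control sequences converge to points at least $\delta$ apart. By condition 1, both points minimize $Q^*(x,\cdot)$. This contradicts condition 3. ■

## IV. Example Study

The following examples are solved exactly.

*Example 1: (Sharpness)* Given $\lambda>0$, take $\Omega=[-1,1]$, $A(x)=\mathbb R$, and

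$$f(x,u)=\sqrt\rho\,x,\qquad U(x,u)=(1-\rho)x^2+u^2. \tag{15}$$

Then $V^*(x)=x^2$ and $Q^*(x,u)=x^2+u^2$. Assumption 1 holds because $\rho=\lambda(1-\rho)$. Starting from $Q_0=tQ^*$ with $t\ge0$, the updates $\hat Q_{i+1}=\epsilon T\hat Q_i$ give

$$\hat Q_i(x,u)=\phi_\epsilon^i(t)\,x^2+\epsilon u^2,\quad i\ge1.$$

The choices $(\epsilon,t)=(\underline\epsilon,\alpha)$ and $(\bar\epsilon,\beta)$ attain the lower and upper bounds in (11), respectively, at $u=0$ for every $i$. If $\bar\epsilon\ge1+\lambda^{-1}$, then (14) gives $\phi_{\bar\epsilon}^{\,i}(\beta)\ge1+i(\bar\epsilon-1)\to\infty$. So the condition on $\bar\epsilon$ cannot be relaxed.

*Example 2: (Oscillation and Sampling)* For (15), let $\underline\epsilon<\bar\epsilon$, and multiply the exact update alternately by these two numbers. Then (10) holds, but $\hat Q_i(0,1)$ alternates between $\underline\epsilon$ and $\bar\epsilon$ and has no limit. The possibility of oscillation was also noted in [8].

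Next, suppose that (10) is imposed only at the sample $(x,u)=(1,0)$. Then $\hat Q_1(\sqrt\rho,\cdot)$ is unrestricted, so $\hat Q_2(1,0)$ can be arbitrarily large.

*Example 3: (Tied Controls)* On the same domain, take $f=0$ and $U=x^2+(|u|-|x|)^2$. Then $Q^*=U$, and Assumption 1 holds for every $\lambda>0$. With $Q_0=Q^*$, all exact iterates equal $Q^*$. The policies $\mu_i(x)=(-1)^ix$ are greedy, but they do not converge.

## V. Conclusions

Under Assumptions 1 and 2 and the error condition (10), the bounds of [6] were derived from one two-sided chain of inequalities and the iteration of a scalar affine map. The constants and the threshold on the approximation error were shown to be sharp. Uniform convergence of the exact greedy policies was proved separately, under additional continuity, boundedness, and uniqueness conditions.

## References

[1] R. E. Bellman, *Dynamic Programming*. Princeton, NJ: Princeton Univ. Press, 1957.

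[2] D. P. Bertsekas and J. N. Tsitsiklis, *Neuro-Dynamic Programming*. Belmont, MA: Athena Scientific, 1996.

[3] B. Lincoln and A. Rantzer, "Relaxing dynamic programming," *IEEE Trans. Autom. Control*, vol. 51, no. 8, pp. 1249–1260, 2006.

[4] A. Rantzer, "Relaxed dynamic programming in switching systems," *IEE Proc. Control Theory Appl.*, vol. 153, no. 5, pp. 567–574, 2006.

[5] D. Liu and Q. Wei, "Finite-approximation-error-based optimal control approach for discrete-time nonlinear systems," *IEEE Trans. Cybern.*, vol. 43, no. 2, pp. 779–789, 2013.

[6] H. Li, D. Liu, D. Wang, and C. Li, "Data-driven iterative adaptive dynamic programming algorithm for approximate optimal control of unknown nonlinear systems," in *Proc. Int. Joint Conf. Neural Netw.*, Beijing, China, July 2014.

[7] D. Liu, H. Li, and D. Wang, "Error bounds of adaptive dynamic programming algorithms for solving undiscounted optimal control problems," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 26, no. 6, pp. 1323–1334, 2015.

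[8] A. Heydari, "Theoretical and numerical analysis of approximate dynamic programming with approximation errors," arXiv:1412.6095, 2014.

[9] M. Granzotto, R. Postoyan, D. Nešić, L. Buşoniu, and J. Daafouz, "Value iteration with stopping criterion: finite iterations, stability, and near-optimality guarantees," arXiv:2606.23229, 2026.

[10] D. P. Bertsekas, *Abstract Dynamic Programming*, 3rd ed. Belmont, MA: Athena Scientific, 2022.

[11] Y. Du, "Fixed points of increasing operators in ordered Banach spaces and applications," *Applicable Analysis*, vol. 38, pp. 1–20, 1990.
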